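# The Collapse of Approximate Fibrations in Random Weighted Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far a typical weighted graph can be compressed by an approximate fibration, in the sense of Boldi, Velarde and Makse [1]. For a directed graph on $n$ nodes with i.i.d. subgaussian weights of variance one, the error has a sharp threshold $r_n\sqrt n$, where $r_n$ is bounded away from $0$ and $\infty$ and does not depend on the law of the weights. Below the threshold no two nodes can be merged. Just above it, the graph fibres onto $n^{o(1)}$ nodes. For Gaussian weights, the smallest base at error $r\sqrt n$ falls from $n$ nodes directly to $(1+o(1))\sqrt{2\ln n}/r$. As applications, we obtain a sharp threshold for the resilience of colour refinement and locate the collapse of random neural networks.

## 1 Introduction and Motivations

A graph fibration [2] merges nodes that receive equivalent inputs. Boldi, Velarde and Makse [1] extended fibrations to weighted graphs and allowed an error $\varepsilon$ at every node. Their theory leads to the function $\beta_G(\varepsilon)$, the least number of nodes of a graph onto which $G$ fibres with error $\varepsilon$.

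Their experiments on neural networks show an abrupt transition as $\varepsilon$ grows, which they attribute to the worst-case nature of the error. The experiments use a greedy algorithm, so they do not say whether the optimum has a transition. There is also no baseline for judging an approximate symmetry found in data, since it is not known how much of it pure noise contains.

Earlier results concern worst cases or exact symmetries. The analogous minimization problems for Markov models are NP-hard [3, 4], and a related kind of partition may need a tower-type number of parts [5]. Colour refinement separates all nodes of a random graph [6], so a random graph has no exact fibration symmetry. Giving a dense random graph a non-trivial automorphism requires a number of changes linear in $n$ at some node [7].

Here we determine the behaviour of $\beta_G$ for random directed weighted graphs. For standard Gaussian weights, any fixed $\delta>0$ and bounded $r$, with high probability

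$$
\beta_G(r\sqrt n)=\begin{cases} n & \text{if } r\le r_n-\delta,\\ (1+o(1))\sqrt{2\ln n}\,/\,r & \text{if } r\ge r_n+\delta.\end{cases}
$$

The second value is the trivial lower bound that comes from the total in-weights. So, as soon as anything can be merged, no other obstruction matters to first order. The same threshold holds for every subgaussian law, with the bound $n^{o(1)}$ above it (Theorems 5.2 and 6.3).

The problem resembles a perceptron, with one random constraint per node. Sharp thresholds and universality for perceptrons are proved in [8, 9], and [10] passes from almost all nodes to all nodes for friendly bisections. Our additional difficulty is that no bounded number of parts suffices. Exceptional nodes need new parts, and new parts create new exceptional nodes. We control this process with a leave-one-out argument, which shows that the exceptional nodes of an *optimal* partition are dominated by fresh samples. We also use Lindeberg's method, in the form of [11], and the partial colouring theorem of [12].

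As an application, we show that random layered networks collapse at normalized error exactly $1/2$, the upper end of the window observed in [1].

## 2 Notations and Preliminaries

**Approximate fibrations.** Let $G$ have node set $N$, with $|N|=n$, and a real label $w_{yx}$ on the arc from $y$ to $x$ for all $x,y\in N$. Put $W(C,x)=\sum_{y\in C}w_{yx}$. The *inequity* of a partition $\Pi$ is the least $\varepsilon$ such that, for each part $D$, the vectors $(W(C,x))_{C\in\Pi}$ with $x\in D$ lie in an $\ell^1$-ball of radius $\varepsilon$. By [1, Section 7], $\beta_G(\varepsilon)$ is the least number of parts of a partition of inequity at most $\varepsilon$.

The *radius* of a partition is its inequity divided by $\sqrt n$. We write $\rho(G)$ for the least radius of a non-discrete partition. Thus $\beta_G(r\sqrt n)=n$ if and only if $r<\rho(G)$.

**Random graphs.** A law is *admissible* if it is subgaussian with mean $0$ and variance $1$. The graph $G_n$ has i.i.d. labels with a fixed admissible law. Adding a constant to all labels changes no inequity, so the assumption on the mean loses nothing. Constants $c,C>0$ depend only on the law. We abbreviate "with probability tending to $1$" to *whp*, and we omit immaterial floors.

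**Profiles.** The *row* of $x$ is $g_x=(w_{yx}/\sqrt n)_{y\in N}$. We write $g_x(A)=W(A,x)/\sqrt n$ and call $s_x=g_x(N)$ the *degree* of $x$. The *mass* of $A$ is $|A|/n$.

Given disjoint sets $C_j$ of masses $p_j$, their *spread* is $\sum_j\sqrt{p_j}$, and the *profile* of $x$ is $v_x=(g_x(C_j))_j$. Note that $K$ sets of total mass $m$ have spread at most $\sqrt{Km}$. Unmarked norms are $\ell^1$-norms.

We use two standard estimates [13]. The coordinates of a profile are independent, with subgaussian norms $O(\sqrt{p_j})$. Hence, for fixed sets of spread at most $S$ and total mass at most $m$,

$$
\Pr(\|v_x\|>S+t)\le e^{-ct^2/m}\qquad(t>0). \tag{1}
$$

For Gaussian labels, whp

$$
\text{the matrix with rows } g_x \text{ has Euclidean operator norm at most } 3. \tag{2}
$$

## 3 Partitions of small radius

**Example 3.1.** Take Gaussian labels. Merging two nodes and nothing else has inequity about $n/\sqrt\pi$. Merging all nodes has the much smaller inequity $(1+o(1))\sqrt{2n\ln n}$, because labels cancel inside a large part.

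The next lemma shows that every cheap merge relies on such cancellation.

**Lemma 3.2.**

1. For every $r$ there is $S$ such that whp every non-discrete partition of radius at most $r$ has spread at most $S$.
2. There is $c>0$ such that whp $\rho(G_n)>c$.

*Proof.* We first show that at most $(2s^4)^n$ partitions have spread at most $s$. Number the parts by decreasing size, and let $j(x)$ be the part of $x$. Since $j\sqrt{p_j}\le s$, we have $\sum_j jp_j\le s^2$, so $\prod_x j(x)\le s^{2n}$ by the AM–GM inequality. The sum of $\prod_x j(x)^{-2}$ over all maps from $N$ to the positive integers is at most $2^n$. The count follows.

1\. Fix a non-discrete partition of spread $s$. Choose $m=\sum_j\lfloor |C_j|/2\rfloor\ge1$ disjoint pairs of nodes, each inside a part. If the radius is at most $r$, every pair $x,x'$ satisfies $\|v_x-v_{x'}\|\le2r$.

By the Paley–Zygmund inequality, the $j$th coordinate of $v_x-v_{x'}$ has absolute value at least $\sqrt{p_j}$ with probability at least a constant $b>0$. If $s\ge4r/b$, Hoeffding's inequality bounds the probability of $\|v_x-v_{x'}\|\le 2r$ by $e^{-b^2s^2/2}$. Different pairs are independent.

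If there are at least $n/2$ singletons, then $s\ge\sqrt n/2$. At most $3m$ nodes are not singletons, so at most $n^{6m}$ partitions have a given $m$, and $\sum_{m\ge1} n^{6m}e^{-b^2nm/8}\to0$.

Otherwise $m\ge n/6$. The partitions of spread more than $S$ then contribute at most

$$
\sum_{s=S}^\infty\bigl(2(s+1)^4\bigr)^ne^{-b^2s^2n/12},
$$

which tends to $0$ for a large integer $S$.

2\. Let $r\le1$, and take $S$ from part 1 for radius $1$. For large $n$, a partition of spread at most $S$ has $m\ge n/6$, and its largest part has mass at least $S^{-2}$. Apply the Berry–Esseen theorem to that coordinate. A pair then satisfies $\|v_x-v_{x'}\|\le2r$ with probability at most $2rS$. It suffices to choose $r$ with $2S^4(2rS)^{1/6}<1$. ∎

## 4 Schemes and their outliers

In this section we fix a set $N_0\subseteq N$ and an integer $k\ge1$. We allow each row $g_x$, $x\in N_0$, to be conditioned on an event about that row of probability at least $1/2$. The rows remain independent, and probabilities concerning one row at most double. This generality is needed only in Section 6; elsewhere $N_0=N$ and there is no conditioning.

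**Definition (Scheme).** A *scheme* is a partition of $N_0$ into numbered, possibly empty, classes $C_i$, each with a rational vector $c_i$ as its *center*. Its *tail* is $\sum_{j>k}\sqrt{p_j}$. A node $x\in C_i$ is an *$r$-outlier* if $\|v_x-c_i\|>r$.

Let $\mathcal E(\sigma,K,r,\mu)$ be the event that some scheme with tail at most $\sigma$ and at most $K$ classes has at most $\mu n$ $r$-outliers.

**Definition (Tame scheme).** For $A\ge1$, put $T_i=A+\ln^4(1/\max(p_i,\mu))$. A scheme is *$(A,\mu)$-tame* if $\|c_i\|\le T_i$ for all $i$, and $c_{ij}\ne0$ implies $p_j\ge1/T_i+2\mu$. The event $\mathcal E_A$ is defined like $\mathcal E$, using only $(A,\mu)$-tame schemes.

Tameness, too, is needed only in Section 6.

Fix an enumeration of all schemes. Given $r$ and a non-empty deterministic family of schemes, its *best* scheme is the first one with the fewest $r$-outliers. The best scheme depends on every row, but the following lemma lets us treat its outliers as if it did not.

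**Lemma 4.1.** Let $\mathcal S^*$ be the best scheme of a family $\mathcal F$, and let $g$ be an unconditioned row. For every measurable $\varphi\ge0$,

$$
\mathbb E\sum_{x\text{ outlier of }\mathcal S^*}\varphi(\mathcal S^*,g_x)\le2n\sup_{\mathcal S\in\mathcal F}\mathbb E\,\varphi(\mathcal S,g).
$$

*Proof.* Let $\mathcal S^x$ be the best scheme when $x$ is never counted as an outlier. It is independent of $g_x$.

Suppose $x$ is an outlier of $\mathcal S^*$. Not counting $x$ lowers the count of $\mathcal S^*$ by one, and that of any other scheme by at most one. Hence $\mathcal S^x=\mathcal S^*$. The contribution of $x$ to the sum is therefore always at most $\varphi(\mathcal S^x,g_x)$. Take expectations. ∎

Next we show that few new centers accommodate almost all fresh profiles.

**Lemma 4.2.** For $\alpha,\delta\in(0,1)$ there is $\sigma_0\in(0,\delta/8]$, independent of $k$, with the following property. Let $\mu$ be small enough in terms of $\alpha,\delta,k$, and put $L=\ln(1/\mu)$. Every scheme with tail at most $\sigma_0$ has a set of at most $\mu^{-\alpha}$ rational vectors, its *cover*, such that:

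1. the profile of an unconditioned row is within $\delta$ of the cover with probability at least $1-\mu^3$;
2. each vector of the cover has norm at most $L$ and is supported on classes of mass at least $L^{-3}$.

*Proof.* Order the classes after the $k$th by decreasing mass. Let $b>0$ be small and put $J=k+bL\le L$. The classes after the $J$th have $\sqrt{p_j}\le\sigma_0/(bL)$, hence total mass at most $\sigma_0^2/(bL)$. If $\sigma_0$ is small in terms of $b$ and $\delta$, then by (1) they contribute at most $\delta/4$ to the norm of the profile $v$, except with probability $\mu^3/2$.

For the non-empty classes with $j\le J$, write $v_j=\sqrt{p_j}\,u_j$. The $u_j$ are independent and uniformly subgaussian, so $\sum u_j^2\le CL$ except with probability $\mu^3/2$.

When both bounds hold, approximate $v$ as follows.

- Replace $v_j$ by $0$ if $j>J$ or $p_j<L^{-3}$. This costs at most $\delta/4+\sqrt{C/L}$.
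- Round the other $u_j$ to multiples of $\delta/(4k)$ if $j\le k$, and to integers if $j>k$. This costs at most $\delta/8+\sigma_0/2$.

The total cost is less than $\delta$, and the result has norm $O(\sqrt L)$. The $bL$ rounded integers have absolute values summing to $O(L)$. So the number of possible results is at most

$$
(C'k\sqrt L/\delta)^k\,(C'/b)^{bL},
$$

where $C'$ depends only on the law. This is at most $e^{\alpha L}$ if we first take $b$ small and then $L$ large. Finally, perturb the non-zero coordinates to make them rational. ∎

Moving a small set of nodes disturbs a much smaller set, however the first set is chosen.

**Lemma 4.3.** Let $1/n\le\mu\le c$ and $K\le1/\mu$. With probability at least $1-\mu$, for every family of at most $K$ disjoint sets of total mass at most $\mu$, at most $\mu^{3/2}n/4$ nodes of $N_0$ have a profile of norm more than $\sqrt{K\mu}+\mu^{1/8}$.

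*Proof.* There are at most $(eK/\mu)^{\mu n}\le e^{3\mu n\ln(1/\mu)}$ families. Fix one, and let $t$ be the least integer greater than $\mu^{3/2}n/4$. By (1), the probability that $t$ nodes exceed the bound is at most

$$
(en/t)^t\bigl(2e^{-c\mu^{-3/4}}\bigr)^t\le e^{-c'\mu^{3/4}n}.
$$

A union bound gives $e^{-c''\mu^{3/4}n}\le e^{-c''\mu^{-1/4}}\le\mu$. ∎

Together, the three lemmas remove the outliers.

**Proposition 4.4.** Let $\alpha\in(0,1/2]$ and $\delta\in(0,1)$. Take $\sigma_0$ from Lemma 4.2 and put $\gamma=\sigma_0/4$. There is $\mu^*(k)\in(0,\delta/8]$ with the following property.

Suppose $r\ge\delta$, $\mu\le\mu^*(k)$ and $K\mu\le\gamma^2$, and put $\mu_t=\mu^{(3/2)^t}$. Then, for every $t\ge0$ with $\mu_t\ge1/n$,

$$
\Pr\mathcal E(\sigma_0,\;K+2\mu_t^{-\alpha},\;r+\delta,\;\mu_{t+1})\ \ge\ \Pr\mathcal E(\gamma,K,r,\mu)-4\mu.
$$

The same holds for $\mathcal E_A$, for every $A\ge1$.

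*Proof.* We first make one step. Suppose $\sigma\le\sigma_0$ and $K'=K+\mu^{-\alpha}\le1/\mu$, and put $\eta=\sqrt{K'\mu}+\mu^{1/8}$. We claim that

$$
\Pr\mathcal E(\sigma+\eta,K',r+2\eta,\mu^{3/2})\ge\Pr\mathcal E(\sigma,K,r,\mu)-2\mu. \tag{3}
$$

Take the best scheme with tail at most $\sigma$ and at most $K$ classes. By Lemmas 4.1 and 4.2, the expected number of its outliers farther than $\delta$ from its cover is at most $2\mu^3n$. Except with probability $\mu$, there are at most $\mu^{3/2}n/2$ of them.

Create a class for each vector of the cover, with that vector as center. Move each of the other outliers to a new class whose center is within $\delta$ of its profile. Pad all centers with zeros.

On $\mathcal E(\sigma,K,r,\mu)$, the set $V$ of moved nodes has mass at most $\mu$, so the tail grows by at most $\eta$. The profile of any node changes by two terms: its profile with respect to the sets $C_j\cap V$, and its profile with respect to the new classes. By Lemma 4.3, except with probability $\mu$, both have norm at most $\eta$ for all but $\mu^{3/2}n/2$ nodes. This proves (3).

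The step turns an $(A,\mu)$-tame scheme into an $(A,\mu^{3/2})$-tame one. Indeed, the $T_i$ of an old class does not decrease, masses fall by at most $\mu$, and $\mu\ge2\mu^{3/2}$. A new class has mass at most $\mu$, so $T_i\ge L^4$. Its center has norm at most $L$ and is supported on classes of mass at least $L^{-3}-\mu\ge L^{-4}+2\mu^{3/2}$. Starting from the best tame scheme therefore gives (3) for $\mathcal E_A$.

Now apply (3) with $\mu_0,\mu_1,\dots,\mu_t$. If $\mu^*(k)$ is small, there are at most $K+2\mu_u^{-\alpha}\le1/\mu_u$ classes after step $u$, and

$$
\sum_u\eta_u\le\sum_u\bigl(\sqrt{K\mu_u}+2\mu_u^{1/4}+\mu_u^{1/8}\bigr)\le3\gamma .
$$

So the tail never exceeds $4\gamma=\sigma_0$, and the radius grows by at most $6\gamma\le\delta$. The total loss of probability is at most $4\mu$. ∎

## 5 The threshold

Say that $r>0$ is *attained* along a sequence of values of $n$ if, for some admissible law, $\Pr(\rho(G_n)\le r)$ is bounded away from $0$ along that sequence. This weak assumption already provides a starting point for Proposition 4.4, under every law.

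**Lemma 5.1.** Let $r$ be attained along a sequence, let $\gamma\in(0,1)$, and let $\mu^*$ be any positive function. There are $k,K,\mu$ with $\mu\le\mu^*(k)$ and $K\mu\le\gamma^2$, and a subsequence along which $\mathcal E(\gamma,K,r+\gamma,\mu)$ holds whp for every admissible law.

*Proof.* Start with the law that attains $r$. Take $S\ge1$ from Lemma 3.2 and put $a=\gamma^2/(10S)$. Choose $I>S/a$ and integers $1=k_0<\dots<k_I$ with $k_{i+1}\ge2k_i$ and $1/k_{i+1}\le\mu^*(k_i)$.

Consider a partition of radius at most $r$ and spread at most $S$, with parts in decreasing order of size. For some $i<I$,

$$
\sum_{k_i<j\le k_{i+1}}\sqrt{p_j}\le a.
$$

Along a subsequence, one fixed $i$ works with probability bounded away from $0$. Put $k=k_i$, $K=k_{i+1}+1$ and $\mu=\gamma^2/K$.

The parts with $j\ge K$ have $\sqrt{p_j}\le4a/K$, hence total mass at most $4aS/K=0.4\mu$. Merge them into one class. Summing coordinates does not increase $\ell^1$-distances. We thus obtain a scheme with $K$ classes, tail at most $a+\sqrt{0.4\mu}\le\gamma$, and at most $0.4\mu n$ outliers at radius $r+\gamma/4$.

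Let $X(u)$ be the least number of $u$-outliers over schemes with $K$ classes and tail at most $\gamma$. Changing one row changes $X(u)$ by at most $1$, so its variance is at most $n$. Hence

$$
\mathbb EX(r+\gamma/4)\le0.4\mu n+o(n).
$$

It remains to change the law. Fix a smooth $\psi:\mathbb R^K\to[0,1]$ that is $0$ on the $\ell^1$-ball of radius $r+\gamma/2$ and $1$ outside the ball of radius $r+\gamma$. Restrict the centers to a rational grid of mesh at most $\gamma/(4K)$ in $[-n,n]^K$, which leaves $e^{O(n)}$ schemes. Put

$$
H(\mathcal S)=\sum_i\sum_{x\in C_i}\psi(v_x-c_i),\qquad \Phi=-\frac1\tau\ln\sum_{\mathcal S}e^{-\tau H(\mathcal S)},\qquad\tau=n^{1/6}.
$$

We always have $X(r+\gamma)\le\min H$. We also have $\min H\le X(r+\gamma/4)$ whenever all profiles have norm at most $n/2$, which holds whp. Moreover $|\Phi-\min H|=O(n/\tau)$.

The third derivative of $\Phi$ in a single label is $O(\tau^2n^{-3/2})$. Replace the $n^2$ labels one at a time by labels with another admissible law. The first two moments agree, so by Taylor's formula $\mathbb E\Phi$ changes by $O(\tau^2\sqrt n)=o(n)$ in total. Under the new law, therefore, $\mathbb EX(r+\gamma)\le0.4\mu n+o(n)$. The variance bound finishes the proof. ∎

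We can now state the first main result. Let $r_n$ be a median of $\rho(G_n)$ for Gaussian labels.

**Theorem 5.2.** We have $0<\liminf r_n\le\limsup r_n<\infty$. For every admissible law and all $\alpha,\delta>0$, whp:

1. $\beta_{G_n}(\varepsilon)=n$ for all $0\le\varepsilon\le(r_n-\delta)\sqrt n$;
2. $\beta_{G_n}(\varepsilon)\le n^\alpha$ for all $\varepsilon\ge(r_n+\delta)\sqrt n$.

*Proof.* In Proposition 4.4, take the last $t$ with $\mu_t\ge1/n$. Then $\mu_{t+1}n<1$, so the resulting scheme has no outliers. It is a partition of radius at most $r+\delta$ with at most $K+2n^\alpha$ parts.

The lower bound on $r_n$ is Lemma 3.2. For the upper bound, fix $\alpha=\delta=1/2$, $k=K=1$ and a small $\mu$. The scheme with one class and center $0$ has at most $n/r^2$ $r$-outliers in expectation. For a large constant $r$, the proposition therefore gives a non-discrete partition of radius at most $r+1$ with probability more than $1/2$.

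Combining the proposition with Lemma 5.1 gives the following statement.

(∗) *If $r$ is attained along a sequence and $\alpha,\delta'>0$, there is a subsequence along which, for every admissible law, eventually $\Pr\bigl(\beta_{G_n}((r+\delta')\sqrt n)\le n^\alpha\bigr)\ge1-\delta'$.*

Suppose part 2 fails with probability bounded away from $0$ along a sequence. We may assume that $r_n\to r_*$ along it. The Gaussian law attains every $r>r_*$, which contradicts (∗) for small $\delta'$.

Suppose instead that part 1 fails in this way. Then some $r<r_*$ is attained. Apply (∗) to the Gaussian law with $\alpha=1/2$ and small $\delta'$. It gives $\Pr(\rho(G_n)<r_n)>1/2$ for some $n$, contrary to the definition of a median. ∎

## 6 The smallest base above the threshold

In this section the labels are Gaussian. So far, unusual nodes have received new classes. To use fewer classes we shall instead change their profiles, with the help of nodes that fit two classes equally well. The first lemma measures how much control such nodes provide.

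**Lemma 6.1.** There is $f_0>0$ such that whp the following holds. For every $B\subseteq N$ of mass $f\in[\ln^{-20}n,f_0]$ and every $d\in\mathbb R^N$ with $\sum_x d_x^2\le f^{10}n$, there is $B'\subseteq B$ such that

$$
\bigl|g_x(B')-\tfrac12g_x(B)-d_x\bigr|\le f^{1/3}\qquad\text{for all }x\in N.
$$

*Proof.* Put $h_y(\omega)=\sum_x\omega_xw_{yx}$. We claim that whp, for all such $f$ and all $\omega$ with $\|\omega\|_2=1$ and $\|\omega\|\le f^4\sqrt n$, at most $fn/2$ nodes $y$ have $|h_y(\omega)|\le f/16$.

Keeping only the $f^4n$ largest coordinates moves $\omega$ by at most $f^2$ in Euclidean norm. Hence $\omega$ is within $2f^2$ of some $\omega'$ in a fixed net of $e^{O(f^4n\ln(1/f))}$ vectors, each of Euclidean norm at least $1/2$.

For fixed $\omega'$, the events $|h_y(\omega')|\le f/8$ are independent and have probability at most $f/5$. At most $fn/4$ of them occur, except with probability $e^{-cfn}$. This survives a union bound over the net and the at most $n$ values of $f$. By (2), only $O(f^2n)\le fn/4$ nodes have $|h_y(\omega-\omega')|>f/16$. The claim follows.

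Consider the compact convex set of vectors $\bigl(\sum_{y\in B}b_yw_{yx}/\sqrt n+e_x\bigr)_{x}$ with $|b_y|\le1/2$ and $|e_x|\le f$. Its support function at a Euclidean unit vector $\omega$ is

$$
\frac1{2\sqrt n}\sum_{y\in B}|h_y(\omega)|+f\|\omega\|\ \ge\ \min(f^2/64,\,f^5)\sqrt n=f^5\sqrt n .
$$

So the set contains $d$. It remains to round the corresponding $b$ to $\{\pm1/2\}^B$.

We use the following form of the Lovett–Meka theorem [12]. Given $n$ vectors in $\mathbb R^m$, $m\le n$, any point of $[-1/2,1/2]^m$ can be moved within the cube so that at least half of its coordinates become $\pm1/2$, while its inner product with each given vector $a$ changes by at most $4\sqrt{\ln(16n/m)}\,\|a\|_2$.

By a union bound, whp every row restricted to any $m$ coordinates has squared Euclidean norm at most $C(m/n)\ln(16n/m)$. Apply the theorem repeatedly to the coordinates that are still fractional. The total error in each row is $O(\sqrt f\ln(1/f))\le f^{1/3}-f$. Take $B'=\{y:b_y=1/2\}$. ∎

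As a first consequence, nodes of large degree can be sorted by degree at almost no cost.

**Lemma 6.2.** Let $0<\delta<r$, let $z$ be large enough, and put $z_i=z+2ri$ for $i\ge1$. With probability at least $1-\delta-o(1)$ there are sets $U_i$ with

$$
\{x:s_x>z_i+\delta\}\subseteq U_i\subseteq\{x:s_x\ge z_i-\delta\},\qquad\sum_i\max_x|g_x(U_i)|\le\delta .
$$

*Proof.* Whp all degrees have absolute value at most $\sqrt{2\ln n}$, so only $O(\sqrt{\ln n})$ indices matter. Loops contribute at most $\ln n/\sqrt n$ to each term, so we may ignore them.

Fix $i$. Put $F=\{y:s_y>z_i+\delta\}$ and $B=\{y:|s_y-z_i|\le\delta\}$, and let $q=\Pr(y\in B)$. For large $z$ we have $\Pr(y\in F\cup B)\le2q$.

Suppose $q\ge\ln^{-10}n$. Whp, for all such $i$, the mass of $B$ lies in $[q/2,2q]$ and that of $F\cup B$ is at most $3q$. Given the other rows,

$$
b_x=g_x(F\setminus\{x\})+\tfrac12g_x(B\setminus\{x\})
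$$

is a centered Gaussian, with variance at most the mass of $(F\cup B)\setminus\{x\}$. By Markov's inequality, $\sum_x(|b_x|-q^{1/3})_+^2\le(q/2)^{10}n$, except on an event of probability at most $q$. Lemma 6.1 cancels these excesses, and gives $U_i=F\cup B'$ with $\max_x|g_x(U_i)|\le3q^{1/3}$.

If $q<\ln^{-10}n$, take $U_i=F$. Whp $\max_x|g_x(F)|\le\ln^{-4}n$ for all such $i$, by the same conditioning. Finally, the sums of $q$ and of $3q^{1/3}$ over $i$ are less than $\delta/2$ for large $z$. ∎

This brings us to the second main result.

**Theorem 6.3.** Let the labels be standard Gaussian. If $r=r(n)$ is bounded and $\liminf(r-r_n)>0$, then

$$
\frac{r\,\beta_{G_n}(r\sqrt n)}{\sqrt{2\ln n}}\longrightarrow1\qquad\text{in probability.}
$$

*Proof.* The degrees within one part lie in an interval of length $2r$. The degrees are independent standard Gaussians. So, for each fixed $\eta>0$, whp they meet every interval of length $\eta$ within distance $(1-\eta)\sqrt{2\ln n}$ of the origin. This gives the lower bound.

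For the upper bound, pass to subsequences as in Theorem 5.2. It suffices to fix an attained $r$ and a small $\delta$, and to show that along a subsequence, with probability $1-O(\delta)$,

$$
\beta_{G_n}\bigl((r+12\delta)\sqrt n\bigr)\le\sqrt{2\ln n}/r+O(1). \tag{4}
$$

Put $\alpha=10^{-5}$, and take $\sigma_0,\gamma$ from Proposition 4.4 for $(\alpha,\delta)$. All parameters below are independent of $n$.

**Step 1: a tame scheme.** Apply Lemma 5.1 and Proposition 4.4, the latter with $\gamma$ in place of $\delta$, and stop after a large fixed number of steps. This fixes $k$. For arbitrarily small $\nu$, it gives with probability $1-O(\delta)$ a scheme on $N$ with tail at most $\gamma$, with $K\le\nu^{-\alpha}$ classes, and with at most $\nu n$ outliers at radius $r+\delta$. We make three changes to it.

- In every center, set to zero the coordinates of the classes of mass less than $\nu^{0.9}$. These classes have total mass at most $\nu^{0.8}$. By Lemma 4.3, this costs at most $\delta$ in the radius and $\nu n$ new outliers.
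- Replace by $0$ every center of norm more than a large constant $A$. By (2), $\sum_x\|v_x\|^2\le9Kn$, so this creates at most $\nu n$ outliers.
- Delete an arbitrary set $E$ of sufficiently small constant mass. By (2), the squared norms of the changes in the profiles sum to at most $9K|E|$. This costs at most $\delta$ in the radius and $\nu n$ new outliers.

For $\nu$ small and $A$ large, the result witnesses $\mathcal E_A(\gamma,K,r+3\delta,4\nu)$ on $N\setminus E$.

Now let $\mu=(4\nu)^{(3/2)^t}$ for a large fixed $t$. Put

$$
L=\ln(1/\mu),\qquad\kappa=\mu^\alpha,\qquad\theta=\kappa^{200},
$$

and define $z_0$ by $\Pr(|s_x|>z_0)=\theta$. Fix a set $R$ of mass $\kappa^8$, and put

$$
N_0=\{x\notin R:|s_x|\le z_0\},\qquad E=N\setminus N_0 .
$$

Whp $E$ has mass at most $2\kappa^8$. Condition on $N_0$. The rows stay independent: those in $R$ are unconditioned, those in $N_0$ are conditioned on an event of probability $1-\theta$, and the others on an event of probability $\theta$.

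Let $\mathcal S$ be the best scheme, at radius $r+4\delta$, among the $(A,\mu)$-tame schemes on $N_0$ with tail at most $\sigma_0$ and at most $1/\kappa$ classes. By Proposition 4.4, with overall probability $1-O(\delta)$ it has at most $\mu n$ outliers. It depends only on labels between nodes of $N_0$. For every $x\in N$, let $v_x^0$ be the profile of $x$ with respect to $\mathcal S$.

Call a class of $\mathcal S$ *heavy* if its mass is at least $L^{-5}$. One exists, because the spread is at most $\sqrt k+1$; let $\mathbf h$ be its coordinate vector. By tameness, all centers have norm at most $L^5$ and are supported on heavy classes. With $T=A+(5\ln L)^4$, the center of a heavy class has norm at most $T$ and is supported on classes of mass at least $1/T$.

**Step 2: a tree of classes.** The *terminals* are:

- the classes of $\mathcal S$;
- a new *cover class* for each vector of the cover of $\mathcal S$, centered at that vector;
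- new *degree classes* with centers $a\mathbf h$, where $a$ runs through a $\delta$-net of $[-2z_0,2z_0]$ containing both endpoints.

Replace by $0$ any center whose coordinate sum exceeds $2z_0$ in absolute value. Add a *root* class with center $0$. Join the root to each terminal by a separate path with $L^6$ edges, whose inner vertices are new classes with linearly interpolated centers. The resulting tree has at most $\kappa^{-2}$ edges, and adjacent centers are within $\delta$.

An edge is *heavy* if its path ends in a heavy class, and *light* otherwise. Let $a_e$ be the center at the end of $e$ farther from the root.

Depending only on $\mathcal S$, choose disjoint sets $R_e\subseteq R$, of mass $\kappa^{10}$ for heavy edges and $\theta$ for light ones. Define

$$
B_e=\begin{cases}\{x\in R_e:\ \|v_x^0-a_e\|\le\delta,\ |s_x|\le z_0\}&e\text{ heavy},\\ \{x\in R_e:\ |s_x-\sum_ja_{e,j}|\le\delta\}&e\text{ light}.\end{cases}
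$$

For a light edge, a node of $R_e$ lies in $B_e$ with probability at least $c\delta e^{-(2z_0+\delta)^2/2}\ge\theta^5$.

For a heavy edge, let $Q$ be the set of indices with $j\le k$ or $p_j\ge1/T$. Then $|Q|\le k+T$, and $a_e$ is supported on $Q$. Outside $Q$, the vector $v_x^0$ has norm at most $\delta/2$ with probability at least $1/2$. Inside $Q$, each coordinate is within $\delta/(2|Q|)$ of that of $a_e$ with probability at least $e^{-CT^3}$. These events are independent. So a node of $R_e$ lies in $B_e$ with probability at least $e^{-C'T^4}-\theta\ge\kappa$, since $T^4=o(L)$.

Thus whp $B_e$ has mass at least $2\kappa^{12}$ for heavy edges and at least $2\theta^7$ for light ones.

**Step 3: a provisional placement.** Leave the nodes of $N_0$ in their classes. Split each node of $B_e$ equally between the two ends of $e$. Put each remaining node with $|s_x|\le z_0$ in the cover class whose original center is nearest to $v^0_x$. Put all other nodes in the degree class nearest to their degree. Let $v_x$ be the profile for this fractional placement, and pad earlier vectors with zeros.

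Call $x$ *good* if the following hold, and *bad* otherwise:

- (a) $\|v_x-v_x^0\|\le\delta$;
- (b) if $x\in N_0$, then $x$ is not an outlier of $\mathcal S$;
- (c) if $x\in E$, then $v_x^0$ is within $\delta$ of the cover.

To estimate a probability for a given $x$, we may remove the conditioning on its row at the cost of a factor $1/\theta$. The placement of $y\in E$ depends only on $\mathcal S$ and $g_y$. So the placement of $E\setminus\{x\}$ is then independent of the labels from $E$ to $x$. It divides these nodes into at most $3\kappa^{-2}$ groups, of spread $O(\kappa^3)$. By (1), condition (a) fails with probability at most $\theta^{-1}e^{-c\delta^2/\kappa^8}+o(1)$, where the last term accounts for the loop. Condition (c) fails with probability at most $\mu^3/\theta$. Hence, with probability $1-O(\delta)$, at most $2\mu n$ nodes are bad.

We also have $\mathbb E\sum_x\|v_x\|^4\le\theta^{-2}n$. Indeed, non-outliers in $N_0$ have $\|v^0_x\|\le2L^5$, and the outliers are handled by Lemma 4.1 with $\varphi=\|v^0\|^4$. Estimate (1) handles the nodes of $E$ and the differences $v_x-v_x^0$. By the Markov and Cauchy–Schwarz inequalities, with probability $1-O(\delta)$,

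$$
\sum_{x\text{ bad}}\|v_x\|^2\le\sqrt{2\mu\theta^{-3}}\;n\le\mu^{1/3}n. \tag{5}
$$

Remove the bad nodes from the sets $B_e$, and move every bad node to the degree class nearest to its degree. The sets $B_e$ keep masses $f_e\ge\kappa^{12}$ for heavy edges and $f_e\ge\theta^7$ for light ones. Let $v'_x$ be the new profiles.

**Step 4: correcting the profiles.** We give each node a target $u_x$ with coordinate sum $s_x$.

- If $x$ is bad, put $u_x=s_x\mathbf h$.
- Call a good node *steered* if it lies in a light $B_e$ or was placed wholly in a degree class. Let $a=a_e$ in the first case and $a=s_x\mathbf h$ in the second. Obtain $u_x$ from $v_x$ by replacing the heavy coordinates with those of $a$, and adjusting the root coordinate to preserve the sum. By (a) and (c), $v_x$ has norm at most $2\delta$ outside the heavy classes, so $\|u_x-a\|\le5\delta$. Also $\|u_x-v_x\|=O(L^5)$.
- For all other nodes, put $u_x=v_x$.

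For an edge $e$, write $u[e]$ for the sum of the coordinates of $u$ over the classes that $e$ separates from the root. Put $d^e_x=u_x[e]-v'_x[e]$.

By (2), $\sum_x(v_x[e]-v'_x[e])^2\le18\mu n$. Whp there are at most $2\kappa^{198}n$ steered nodes, and they satisfy $u_x[e]=v_x[e]$ on light edges. Together with (5), this gives

$$
\frac1n\sum_x(d_x^e)^2\le\begin{cases}C\mu^{1/3}+C\kappa^{198}L^{10}\le\kappa^{120}&e\text{ heavy},\\ C\mu^{1/3}\le\theta^{70}&e\text{ light}.\end{cases}
$$

In both cases the bound is at most $f_e^{10}$. Apply Lemma 6.1 to $B_e$ and $d^e$. Send $B'_e$ to the end of $e$ farther from the root, and the rest of $B_e$ to the other end.

The choice made at $e$ affects only the sum at $e$. Since a vector is determined by its edge sums and its total, every final profile is within

$$
2\sum_ef_e^{1/3}\le2\kappa^{-2}\kappa^{10/3}\le\delta
$$

of its target.

A good node of $N_0$ is now within $r+6\delta$ of its center, and a good node placed wholly in a cover class is within $3\delta$. These centers were not replaced in Step 2, because such nodes have $|s_x|\le z_0$. Every other node is within $7\delta$ of its center, except possibly in the two extreme degree classes. Those two classes contain all nodes with $|s_x|>2z_0+\delta$. Each of their members has $|s_x|\ge2z_0-\delta$ and a profile within $7\delta$ of $s_x\mathbf h$.

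**Step 5: the extreme classes.** Cut the two extreme classes along the nested sets given by Lemma 6.2 with $z=2z_0$, and by its mirror image. This changes each profile by at most $4\delta$. The degrees in each piece lie in an interval of length $2r+2\delta$, so the final partition has radius at most $r+12\delta$. Whp $\max_x|s_x|\le\sqrt{2\ln n}$, so it has at most $\sqrt{2\ln n}/r+O(1)$ parts. This proves (4). ∎

## 7 Application: colour refinement and neural networks

Colour refinement on in-neighbourhoods computes the minimum base of an unweighted graph. Theorem 5.2 says how much tampering it withstands, and so gives a sharp resilience version of [6] for directed graphs.

**Corollary 7.1.** Fix $p\in(0,1)$ and $\alpha,\delta>0$. Include each of the $n^2$ possible arcs independently with probability $p$, and put $D=\sqrt{p(1-p)n}$. Whp:

1. after any change of at most $(r_n-\delta)D$ incoming arcs per node, colour refinement still separates all nodes;
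2. after some change of at most $(r_n+\delta)D$ incoming arcs per node, it finds at most $n^\alpha$ colours.

*Proof.* An equitable partition of a graph obtained by at most $\varepsilon$ changes per node has inequity at most $\varepsilon$ in the original graph. Conversely, take a partition with $k$ parts and inequity $\varepsilon$. Round the $C$-coordinate of each center to the nearest integer in $[0,|C|]$. At most $\varepsilon+k/2$ changes per node then make the partition equitable. Apply Theorem 5.2 to the normalized Bernoulli law, with $\delta/2$ and an exponent less than $\min(\alpha,1/2)$. ∎

In a layered network the same cancellation acts in one direction only, and the threshold can be computed directly. Take layers of widths $m_0,\dots,m_{\ell+1}$, with $\ell\ge2$ fixed and consecutive layers fully connected. As in [1], partitions refine the layers, and inputs and outputs remain singletons.

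Let the labels entering layer $i$ be independent copies of a non-zero symmetric subgaussian vector $\xi_i$ in a fixed finite-dimensional normed space. This includes convolution kernels. Measure the error in layer $i$ in units of

$$
S_i=m_{i-1}\,\mathbb E\|\xi_i-\xi_i'\|,
$$

where $\xi_i'$ is an independent copy of $\xi_i$. Asymptotically, this is the median distance between the in-weight vectors of the layer, which is how we read the normalization in [1].

**Proposition 7.2.** Let the widths tend to infinity with $\ln\max_im_i=o(\min_im_i)$, and fix $\varepsilon$. If $\varepsilon<1/2$, whp no two units can be merged at error $\varepsilon$. If $\varepsilon>1/2$, whp there is an $\varepsilon$-approximate fibration that maps every hidden layer but the first to a single node.

*Proof.* By concentration and a union bound, whp any two in-weight vectors of layer $i$ are at distance $(1+o(1))S_i$. If $\varepsilon<1/2$, a discrete layer therefore forces the next one to be discrete, and we conclude by induction.

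For $\varepsilon>1/2$, pair the units of layer $1$ in a fixed way, leaving at most one over, and use midpoints as centers. The vector of a unit of layer $2$ now consists of about $m_1/2$ independent copies of $\xi_2+\xi_2'$. By symmetry, its norm is $(1/2+o(1))S_2$, uniformly over the layer. So $0$ is a center for the whole of layer $2$. Each later hidden layer sees a single class, from which its units receive total weight of norm $o(S_i)$, so it also forms one part. ∎

Trained weights are not independent, so this is not a theorem about the networks tested in [1]. It does show that a collapse at the upper end of their window $[0.35,0.5]$ requires no learned structure.

## 8 Conclusions

For random weighted graphs, the trade-off between compression and error is all-or-nothing, with a universal threshold of order $\sqrt n$. For Gaussian weights, the smallest base above the threshold is asymptotically as small as the degrees permit. In particular, a very small approximate base at such errors is not by itself evidence of structure.

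We have not proved that $r_n$ converges, and the exact size of the base is established only for Gaussian labels. Lemma 4.1 uses independent rows and an exact optimum, so undirected graphs and efficient algorithms near the threshold remain open.
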